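# An Exact Condition for Concave Supervised Learning of Bayesian Network Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wettig, Grünwald, Roos, Myllymäki and Tirri showed that a change of parameters makes the supervised log-likelihood of a Bayesian network classifier concave, provided that its graph satisfies a perfectness condition. We replace this hypothesis by an exact one, which covers every graph, tied and context-specific tables, and every set of predictor vectors. It requires that one entry can be deleted from each table row without lowering the rank of the design matrix, and it can be tested in polynomial time. When it holds, the classifier is equivalent to logistic regression through an explicit transformation. When it fails, there is no continuous concave parameterization that treats the classes symmetrically, and for sufficiently many classes there is no concave parameterization at all. We also determine exactly when all stationary points in the standard parameters are global maxima. Finally, without the symmetry requirement, equivalence with logistic regression is NP-hard to decide for each fixed number of classes.

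## 1 Introduction

A Bayesian network intended for classification is naturally fitted by maximizing its supervised, or conditional, likelihood (Greiner & Zhou, 2002). This objective is not concave in the entries of the probability tables. Wettig *et al.* (2002; 2003) passed to unnormalized logarithmic parameters, in which it is concave, and proved that this *L-model* contains the same conditional distributions as the network if the graph satisfies their Condition 1. Roos *et al.* (2005) expressed the condition as perfectness of a canonical form of the graph, and showed that non-global local maxima can occur without it. Guo *et al.* (2005) state a graphical criterion of the same kind for renormalizing tables. For other graphs they use a relaxation in which the rows may sum to less than one.

These criteria depend on the graph alone. The likelihood, however, evaluates the classifier only at the predictor vectors that occur, and many networks share parameters between table rows (Boutilier *et al.*, 1996). Both facts change the answer. Equivalences are known for particular models with shared parameters, notably grammars and hidden Markov models (Abney *et al.*, 1999; Chi, 1999; Smith & Johnson, 2007; Heigold *et al.*, 2011). Related questions about joint distributions have been studied for staged trees (Duarte & Görgen, 2020; Görgen *et al.*, 2022). We know of no earlier criterion for a general network on a general set of predictor vectors.

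We give such a criterion and prove it necessary and sufficient. It holds whenever Condition 1 does, so the theorems of Wettig *et al.* are a special case. It also holds for many graphs that violate Condition 1, because of tied rows, unobserved combinations of values, or linear relations among the predictors. For untied networks in which every predictor vector occurs, we claim no new graphs. The earlier proof normalizes the tables one after another. That is not possible in our generality, and we normalize all of them at once by a fixed-point argument.

Section 2 defines the models. Section 3 introduces the condition, shows how to test it, and gives examples. Section 4 constructs the transformation from the L-model to the network. Section 5 contains the main theorem. Section 6 treats the standard parameterization, and Section 7 shows that the qualifications in the main theorem are needed. Section 8 concludes.

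## 2 The Supervised Network Model and Its L-Model

Let $\mathcal B$ be a directed acyclic graph on finite variables $X_0,\dots,X_{M'}$, each with at least two values. The class $X_0$ takes values in $\{1,\dots,K\}$, and its children are $X_1,\dots,X_M$, where $M\ge1$. Write $Pa_j$ for the parent set of $X_j$. For a predictor vector $x=(x_1,\dots,x_{M'})$ and $0\le j\le M$, let $z_j(x)$ be the configuration of $Pa_j\setminus\{X_0\}$ in $x$.

A *context* is a pair $(j,z)$, where $1\le j\le M$ and $z$ is a configuration of $Pa_j\setminus\{X_0\}$. We fix a partition $R$ of the contexts into blocks, called *rows*. Within each class, the contexts of a row $r$ share one distribution on $n_r\ge2$ values. The network is *untied* if each row is a single context, which is the usual case. A *cell* is a pair $e=(r,l)$ with $1\le l\le n_r$, and $E$ is the set of cells. The number of times that $x$ uses a cell is

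$$a_{rl}(x)=\#\{j:\ (j,z_j(x))\in r,\ x_j=l\}.$$

The tables of $X_{M+1},\dots,X_{M'}$ cancel from the conditional distribution of the class, leaving

$$P(k\mid x,\Theta)\ \propto\ \pi_{k|z_0(x)}\prod_{e\in E}\theta_{ke}^{\,a_e(x)}.\tag{1}$$

The parameter set $\mathbf\Theta^{\mathcal B}$ consists of all strictly positive $\Theta=(\pi,\theta)$ with $\sum_k\pi_{k|z}=1$ and $\sum_l\theta_{krl}=1$. The L-model has unconstrained real parameters $\Theta^L=(\alpha,w)\in\mathbf\Theta^L$, and is given by

$$P(k\mid x,\Theta^L)\ \propto\ \exp f_k(x),\qquad f_k(x)=\alpha_k(z_0(x))+\sum_{e\in E}w_{ke}a_e(x).\tag{2}$$

A *design* is a nonempty set $S$ of predictor vectors. It may be the set of training inputs, the support of a population, or the *full design* of all vectors. Let $\mathcal M^{\mathcal B}_S$ and $\mathcal M^L_S$ be the sets of conditional distributions (1) and (2), restricted to $x\in S$. Taking logarithms shows that $\mathcal M^{\mathcal B}_S\subseteq\mathcal M^L_S$.

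A *sample on $S$* is given by counts $N(k,x)$ for $x\in S$. Its supervised log-likelihood is

$$\ell(P)=\sum_{k,x}N(k,x)\log P(k\mid x).$$

In the L-model this is a linear function minus a sum of log-sum-exp functions. It is therefore concave in $\Theta^L$, as in Theorems 2 and 4 of Wettig *et al.* (2002).

From now on all functions of $x$ are regarded as functions on $S$. Let $F$ be the space of functions that depend only on $z_0(x)$. If the class has no parents, these are the constants. Put

$$W=F+\operatorname{span}\{a_e:e\in E\},\qquad d=\dim(W/F).$$

## 3 The Reference Condition

The hypothesis of Wettig *et al.* concerns untied networks.

**Condition 1** Each child $X_j$ of the class has a parent $X_i$, $0\le i\le M$, with $Pa_j\subseteq Pa_i\cup\{X_i\}$.

We replace it by the following.

**Condition 2** One can choose a *reference value* $\rho(r)$ in each row $r$ so that
$$W=F+\operatorname{span}\{a_{rl}:\ r\in R,\ l\ne\rho(r)\}.$$

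Condition 2 involves neither the class labels nor $K$, and it is inherited by subsets of $S$.

For a set $Q$ of rows, let $E(Q)$ be the set of their cells, and let $m_Q=\sum_{r\in Q}(n_r-1)$ be their number of free parameters per class. Define

$$W^Q=F+\operatorname{span}\{a_e:e\notin E(Q)\},\qquad V=\Big\{v\in\mathbb R^E:\sum_ev_ea_e\in F\Big\},$$

and let $V_Q$ be the coordinate projection of $V$ to $\mathbb R^{E(Q)}$.

**Proposition 1** *The following are equivalent:*

*(i) Condition 2 holds.*

*(ii) $\dim V_Q\ge|Q|$ for every $Q\subseteq R$.*

*(iii) $\dim(W/W^Q)\le m_Q$ for every $Q\subseteq R$.*

*Given the tables' layout and the partition $R$ explicitly, one can find reference values, or establish that there are none, in polynomial time. This holds both when $S$ is given as a list and when $S$ is the full design.*

**Proof:** Let $\varphi_e$ be the functional $v\mapsto v_e$ on $V$. A choice $\rho$ satisfies Condition 2 exactly when, for each $r$, some $v\in V$ equals 1 at $(r,\rho(r))$ and 0 at all other reference cells. This says that the functionals $\varphi_{r,\rho(r)}$ are linearly independent.

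Rado's theorem (1942) states that a finite family of finite sets of vectors has linearly independent representatives if and only if the union of any $q$ of the sets has rank at least $q$. The rank of $\{\varphi_e:e\in E(Q)\}$ is $\dim V_Q$, so (i) and (ii) are equivalent. The map $v\mapsto\sum_{e\in E(Q)}v_ea_e$ from $\mathbb R^{E(Q)}$ onto $W/W^Q$ has kernel $V_Q$. Hence $\dim(W/W^Q)=m_Q+|Q|-\dim V_Q$, and (ii) is equivalent to (iii).

For a listed design, Gaussian elimination gives a rational basis of $V$. Reference cells form a common independent set, of size $|R|$, of the linear matroid of the $\varphi_e$ and the partition matroid that allows one cell per row. Matroid intersection finds a largest common independent set in polynomial time (Edmonds, 1979).

For the full design, put $A_0=Pa_0$ and $A_j=(Pa_j\cup\{X_j\})\setminus\{X_0\}$ for $1\le j\le M$. Let $S^*$ consist of the vectors that equal 1 outside some $A_j$. Its size is at most the total size of the tables. Any function $\sum_ev_ea_e-g\circ z_0$ is a linear combination of products $\prod_{X_i\in A}\mathbf 1[x_i=l_i]$, with all $l_i\neq1$ and with $A$ contained in some $A_j$. If the function is nonzero, take a term with nonzero coefficient and minimal $A$. At the point of $S^*$ with values $l_i$ on $A$ and 1 elsewhere, the function equals that coefficient. Thus $S^*$ gives the same space $V$ as the full design. □

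Part (iii) says that no set of rows contributes more dimensions to the L-model than it has free parameters. The next proposition gives a simple sufficient condition.

**Proposition 2** *Suppose that the rows can be ordered so that each row $r$ has one of two properties:*

*(A) Some $a_{rl}$ vanishes on $S$.*

*(B) $\sum_la_{rl}$ lies in the span of $F$ and the cell functions of earlier rows.*

*Then Condition 2 holds. In particular, for untied networks Condition 1 implies Condition 2 on every design.*

**Proof:** Take a vanishing cell as reference in case (A), and any cell in case (B). By induction along the order, the function of each reference cell lies in the span of $F$ and the non-reference cells.

In an untied network, the sum over the row $(j,z)$ is the indicator of $z_j(x)=z$. Under Condition 1, $z_j$ is determined either by $z_0$ or by $(x_i,z_i)$ for a parent $X_i$ of $X_j$ with $1\le i\le M$. A topological order therefore gives (B) for every row. □

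**Example 1** *(A fixed total).* Let $X_1,\dots,X_M\in\{0,1\}$ be naive Bayes attributes, and give $X_1$ a second parent $Z\in\{0,1\}$ that is not adjacent to the class. Condition 1 fails. Let $S$ consist of all vectors with $x_1+\dots+x_M=c$, where $0<c<M$. Every cell occurs, and $|S|=2\binom Mc$ can be exponentially larger than $\dim W\le M+2$.

Choose references so that the remaining functions are $x_2,\dots,x_M$, $(1-z)x_1$ and $z(1-x_1)$. Together with the constants they span $x_1=c-\sum_{j\ge2}x_j$, and hence all four cell functions of $X_1$. So Condition 2 holds. We show in Section 6 that no order as in Proposition 2 exists here.

**Example 2** *(A context-specific table).* Let $X_1,\dots,X_4$ be children of the class, with $X_1$ binary. Add the arcs $X_1\to X_2$, $X_1\to X_3$ and $X_i\to X_4$ for $i=1,2,3$. The graph violates Condition 1, since $X_2$ and $X_3$ are not adjacent. Suppose that $X_4$ ignores $X_3$ when $x_1=1$ and ignores $X_2$ when $x_1=2$. Each row sum of $X_4$ is then a cell function of $X_2$ or $X_3$, so Condition 2 holds on the full design.

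**Example 3** *(A homogeneous chain).* Given the class, let $X_1,\dots,X_M$ be a Markov chain on $n\ge2$ symbols, with $M\ge3$ and one shared transition table. Then $a_{bl}$ counts the transitions from $b$ to $l$. On sequences ending in the symbol 1,

$$\sum_la_{bl}=\mathbf 1[x_1=b]+\sum_{b'}a_{b'b}\quad(b\ne1),\qquad \sum_{b,l}a_{bl}=M-1.$$

Hence Condition 2 holds with all references equal to 1. This parallels the known results for grammars.

On the full design the condition fails. Let $Q$ be the set of transition rows, and suppose that $\sum v_{bl}a_{bl}$ depends only on $x_1$. Varying $x_M$ shows that $v_{bl}$ does not depend on $l$. Varying $x_2$ then shows that it does not depend on $b$. Thus $\dim V_Q=1<|Q|$.

**Example 4** *(An arbitrary graph).* In an untied network, suppose that each context of each child violating Condition 1 has at least one value that does not occur with it in the sample. These rows have property (A), and the others have property (B). Condition 2 therefore holds on the training inputs, whatever the graph. In this special case the unused cells can absorb the missing mass of the subnormalized tables of Guo *et al.* (2005).

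## 4 Equivalence of $\mathcal M^{\mathcal B}_S$ and $\mathcal M^L_S$

We first shrink all non-reference weights by a common factor, which cancels from the conditional distribution. Smith & Johnson (2007) use a rescaling of this kind for weighted grammars with divergent normalizers. Here it makes the normalization equations so weakly coupled that they can be solved together.

**Theorem 1** *Suppose that Condition 2 holds, and let $K\ge2$. There is a real-analytic map $\sigma:\mathbf\Theta^L\to\mathbf\Theta^{\mathcal B}$, commuting with permutations of the classes, such that*
$$P(k\mid x,\sigma(\Theta^L))=P(k\mid x,\Theta^L)\qquad\text{for all }k\text{ and all }x\in S.$$
*In particular, $\mathcal M^{\mathcal B}_S=\mathcal M^L_S$.*

**Proof:** Let $E'$ be the set of non-reference cells. By Condition 2 we can fix a matrix $C\in\mathbb R^{E'\times R}$ and functions $\gamma_r$ such that, on $S$,

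$$a_{r,\rho(r)}=\gamma_r\circ z_0+\sum_{e\in E'}C_{er}a_e.\tag{3}$$

Substituting into (2) gives $f_k=\beta_k\circ z_0+\sum_{e\in E'}u_{ke}a_e$, where

$$\beta_k=\alpha_k+\sum_rw_{k,r,\rho(r)}\gamma_r,\qquad u_{ke}=w_{ke}+\sum_rC_{er}w_{k,r,\rho(r)}.$$

**Stage 1** We construct the rows. Put

$$\kappa=\max\Big\{1,\ \max_e\sum_r|C_{er}|\Big\},\qquad T=\kappa+\log\Big(4\kappa\sum_k\sum_{e\in E'}\exp u_{ke}\Big).$$

For $t\in[-1,0]^R$, define

$$s_{kr}(t)=\sum_{l\ne\rho(r)}\exp\big(u_{krl}-T-(Ct)_{rl}\big),\qquad G_k(t)_r=\log\big(1-s_{kr}(t)\big).$$

Since $|(Ct)_e|\le\kappa$, we have $0<s_{kr}(t)\le1/(4\kappa)\le1/4$. Thus $G_k$ maps the cube into its interior. Moreover,

$$\sum_{r'}\left|\frac{\partial G_k(t)_r}{\partial t_{r'}}\right|\le\frac{\kappa\,s_{kr}(t)}{1-s_{kr}(t)}\le\frac13 .$$

So $G_k$ is a contraction in the maximum norm, and has a unique fixed point $t_k$. Set

$$\theta_{k,r,\rho(r)}=\exp t_{kr},\qquad\theta_{ke}=\exp\big(u_{ke}-T-(Ct_k)_e\big)\quad(e\in E').$$

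These numbers are positive, and the equation $t_k=G_k(t_k)$ says that each row sums to one.

**Stage 2** We construct the class table. By (3),

$$\sum_{e\in E}a_e\log\theta_{ke}=\sum_{e\in E'}(u_{ke}-T)a_e+\sum_rt_{kr}\,\gamma_r\circ z_0 .$$

Take $\pi_{k|z}\propto\exp\big(\beta_k(z)-\sum_rt_{kr}\gamma_r(z)\big)$, normalized over $k$. The logarithm of the right side of (1) then differs from $f_k$ only by $-T\sum_{e\in E'}a_e$ and the log-normalizer of $\pi$. Neither depends on $k$, so the two conditional distributions agree on $S$.

The fixed point is interior and $I-DG_k$ is invertible there, so $t_k$ is analytic in $\Theta^L$ by the implicit function theorem. Finally, $T$ is invariant under permutations of the classes, and every other step treats the classes alike. □

Starting from $t=0$, $i$ iterations of $G_k$ determine $t_k$ to within $3^{-i}$. The network is therefore trained by one logistic regression followed by a short iteration. The two models have the same supremum of $\ell$, and $\sigma$ sends exact or approximate maximizers to network parameters of equal likelihood.

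**Remark.** The agreement usually extends beyond the training inputs. Let $b(x)\in\mathbb R^p$ list the cell counts and the indicators of the configurations of $Pa_0$. The identities (3) are linear in $b(x)$, so the predictions agree whenever $b(x)\in\operatorname{span}b(S)$. Among any $N+1$ vectors in $\mathbb R^p$, at most $p$ lie outside the span of the others. By exchangeability, a new draw lies outside the span of $N$ earlier i.i.d. draws with probability at most $p/(N+1)$.

## 5 Concavity

When Condition 2 fails, some other change of parameters might still give concavity. We therefore allow arbitrary ones.

A *concave parameterization* is a map $\sigma:\Lambda\to\mathbf\Theta^{\mathcal B}$, defined on a convex subset of a Euclidean space, with two properties. Writing $P_\lambda$ for the conditional distribution of $\sigma(\lambda)$ on $S$:

- Every member of $\mathcal M^{\mathcal B}_S$ equals some $P_\lambda$.
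- For every sample on $S$, the function $\lambda\mapsto\ell(P_\lambda)$ is concave.

It is *symmetric* if $\sigma$ is continuous and there is an affine involution $\tau$ of $\Lambda$ such that $\sigma(\tau\lambda)$ is $\sigma(\lambda)$ with classes 1 and 2 exchanged. The L-parameterization of Wettig *et al.* is symmetric in this sense. Our main theorem follows.

**Theorem 2** *For every graph, partition into rows and design, the following are equivalent:*

*(i) Condition 2 holds.*

*(ii) For every $K\ge2$, $\mathcal M^{\mathcal B}_S=\mathcal M^L_S$, and there is a symmetric concave parameterization with domain $\mathbf\Theta^L$.*

*(iii) For some $K\ge2$ there is a symmetric concave parameterization.*

*(iv) For some $K\ge\max\{2,d+1\}$ there is a concave parameterization, not necessarily continuous or symmetric.*

We need two lemmas about distributions near the uniform one, $U(k\mid x)=1/K$. For $P\in\mathcal M^L_S$, put

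$$\eta_k(P)=\log P(k\mid\cdot)-\log P(1\mid\cdot),\qquad\eta(P)=(\eta_2(P),\dots,\eta_K(P))\in W^{K-1}.$$

A *tangent* is the derivative of $\eta$ at $\varepsilon=0$ along a smooth curve $\Theta(\varepsilon)$ in $\mathbf\Theta^{\mathcal B}$ whose conditional distribution at $\varepsilon=0$ is $U$. Real multiples of tangents are tangents.

**Lemma 1** *The tangents span $W^{K-1}$.*

**Proof:** Start from a uniform $\pi$ and rows $\theta_r$ that do not depend on the class. Fix $k\ge2$. Multiplying $\pi_{k|z}$ by $\exp(\varepsilon g(z))$ and renormalizing gives the tangent with $g\circ z_0$ in position $k$ and zero elsewhere.

If $\sum_l\theta_{rl}v_l=0$, replacing row $r$ of class $k$ by $\theta_{rl}(1+\varepsilon v_l)$ gives the tangent with $\sum_lv_la_{rl}$ in position $k$. These vectors $v$ form the hyperplane $\theta_r^\perp$. Two different starting values of $\theta_r$ give different hyperplanes, which together span $\mathbb R^{n_r}$. □

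**Lemma 2** *Let $\sigma$ be a concave parameterization.*

*(a) Suppose that $P_{\lambda_1},\dots,P_{\lambda_s}$ are within $\varepsilon\le1/(2K)$ of $U$ in the maximum norm. For every convex combination $\lambda=\sum_ic_i\lambda_i$,*
$$\eta(P_\lambda)=\sum_ic_i\,\eta(P_{\lambda_i})+O(\varepsilon^2),$$
*with a constant depending only on $K$.*

*(b) For each $y\in W^{K-1}$ there are points $\lambda_\varepsilon\in\Lambda$ with $\eta(P_{\lambda_\varepsilon})=\varepsilon y+O(\varepsilon^2)$ as $\varepsilon\downarrow0$.*

**Proof:** Fix $x\in S$, and put $g_k=\prod_iP_{\lambda_i}(k\mid x)^{c_i}$. Concavity for the one-point sample $(k,x)$ gives $P_\lambda(k\mid x)\ge g_k$. Taylor expansion about $1/K$ gives $g_k=\sum_ic_iP_{\lambda_i}(k\mid x)+O(\varepsilon^2)$, so $\sum_kg_k=1-O(\varepsilon^2)$.

The nonnegative numbers $P_\lambda(k\mid x)-g_k$ therefore have sum $O(\varepsilon^2)$. Since $g_k\ge1/(2K)$, we obtain $\log P_\lambda(k\mid x)=\log g_k+O(\varepsilon^2)$. This proves (a).

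By Lemma 1, $y$ is an average of finitely many tangents. Choose points of $\Lambda$ that represent the distributions of the corresponding curves at time $\varepsilon$, and apply (a) to their average. This proves (b). □

**Proof of Theorem 2** Theorem 1 and the concavity of the L-model show that (i) implies (ii). Clearly (ii) implies (iii) and (iv). It remains to rule out (iii) and (iv) when Condition 2 fails.

In that case Proposition 1 gives a nonempty set $Q$ of rows such that, with $m=m_Q$,

$$m+1\le\dim(W/W^Q)\le d.$$

Choose a basis of $W/W^Q$ from among the $a_e$. Each $a_e$ has rational coordinates in this basis, because the cell functions and the indicators spanning $F$ are integer-valued. Keep $m+1$ of the coordinates and clear denominators. This gives a linear surjection $\Pi:W\to\mathbb R^{m+1}$ that vanishes on $W^Q$ and sends every $a_e$ to an integer vector. By (1), the distribution $P$ of any network parameter $(\pi,\theta)$ satisfies

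$$\Pi\eta_k(P)=\sum_{e\in E(Q)}(\log\theta_{ke}-\log\theta_{1e})\,\Pi a_e.\tag{4}$$

**Stage 1** Suppose that (iii) holds. Choose $h_1,\dots,h_{m+1}\in W$ whose images under $\Pi$ are the standard basis vectors. By Lemma 2(b) there are points $\lambda_i$, depending on $\varepsilon$, with

$$\eta(P_{\lambda_i})=\varepsilon(h_i,0,\dots,0)+O(\varepsilon^2).$$

Both $P_{\lambda_i}$ and $P_{\tau\lambda_i}$ are within $O(\varepsilon)$ of $U$, and $\eta_2(P_{\tau\lambda_i})=-\eta_2(P_{\lambda_i})$. For $y\in\mathbb R^{m+1}$ with $\|y\|_1=1$, define the convex combination

$$\lambda(y)=\sum_i\big(y_i^+\lambda_i+y_i^-\,\tau\lambda_i\big),$$

where $y_i^+$ and $y_i^-$ are the positive and negative parts of $y_i$. It is continuous in $y$, and $\lambda(-y)=\tau\lambda(y)$. By Lemma 2(a),

$$\Pi\eta_2(P_{\lambda(y)})=\varepsilon y+O(\varepsilon^2)$$

uniformly in $y$. Fix $\varepsilon$ so small that this vector is never zero.

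Let $\psi(y)\in\mathbb R^m$ list the free coordinates of the rows $Q$ of class 1 in $\sigma(\lambda(y))$. By symmetry, the corresponding list for class 2 is $\psi(-y)$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes equal values at some pair of opposite points (see Matoušek, 2003). Hence $\psi(y)=\psi(-y)$ for some $y$. At this point classes 1 and 2 have the same rows in $Q$, so (4) gives $\Pi\eta_2(P_{\lambda(y)})=0$. This is a contradiction.

**Stage 2** Suppose that (iv) holds. Exponentiate the coordinates of (4) for $k=2,\dots,K$. Since the $\Pi a_e$ are integer vectors, this gives $(K-1)(m+1)$ rational functions of the $Km$ free parameters in the rows $Q$. As $K>d\ge m+1$, there are more functions than variables. They therefore satisfy a nonzero polynomial relation $H$. Define

$$h(y)=H(\exp\Pi y_2,\dots,\exp\Pi y_K),\qquad y\in W^{K-1},$$

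with exponentials taken coordinatewise. This analytic function vanishes on $\eta(\mathcal M^{\mathcal B}_S)$. It is not identically zero, because the argument of $H$ ranges over the whole positive orthant.

Let $h^{(s)}$, of degree $s$, be the first nonzero homogeneous part of its Taylor series at 0. For any $y$, Lemma 2(b) gives

$$0=h\big(\varepsilon y+O(\varepsilon^2)\big)=\varepsilon^sh^{(s)}(y)+O(\varepsilon^{s+1}).$$

So $h^{(s)}(y)=0$ for every $y$, which is again a contradiction. □

## 6 The Standard Parameterization

From their concavity theorem, Wettig *et al.* deduced that supervised naive Bayes has no non-global local maxima in its usual parameters. We characterize the stronger property that every stationary point is optimal. Write $\langle\xi,f\rangle=\sum_{x\in S}\xi(x)f(x)$.

**Condition 3** Suppose that $\xi:S\to\mathbb R$ is orthogonal to $F$, and that within each row $r$ the numbers $\langle\xi,a_{rl}\rangle$ are all positive, all negative or all zero. Then they are zero in every row.

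Sign conditions of a similar form govern the injectivity of polynomial maps (Müller *et al.*, 2016).

**Theorem 3** *Fix $K\ge2$. Condition 3 holds if and only if, for every sample on $S$, every stationary point of the supervised log-likelihood on $\mathbf\Theta^{\mathcal B}$ is a global maximum. Moreover, the hypothesis of Proposition 2 implies Condition 3, and Condition 3 implies Condition 2.*

**Proof:** Define the residuals $\xi_k(x)=N(k,x)-P(k\mid x,\Theta)\sum_{k'}N(k',x)$. Differentiating (1) under the normalization constraints shows that $\Theta$ is stationary exactly when, for all $k$ and $r$,

$$\xi_k\perp F\qquad\text{and}\qquad\langle\xi_k,a_{rl}\rangle/\theta_{krl}\ \text{ does not depend on }l.\tag{5}$$

Under Condition 3, (5) forces $\xi_k\perp W$ for every $k$. The gradient in the L-model then vanishes. By concavity, the distribution is optimal in $\mathcal M^L_S$, and hence in $\mathcal M^{\mathcal B}_S$.

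Conversely, let $\xi$ violate Condition 3. The functions orthogonal to $F$ with the same sign pattern form a relatively open cone in a rational subspace, so we may take $\xi$ integer-valued. Choose an integer $n>\max|\xi|$, and set

$$N(1,x)=n-\xi(x),\qquad N(2,x)=n+\xi(x),\qquad N(k,x)=n\quad(k>2).$$

Take $\pi$ uniform. In every class, take $\theta_{krl}\propto|\langle\xi,a_{rl}\rangle|$ in the rows where these numbers are nonzero, and uniform distributions in the other rows. The conditional distribution is $U$, and (5) holds. However, the derivative of $\ell$ with respect to $\eta$ at $U$ is the nonzero functional $y\mapsto\langle\xi,y_2\rangle$ on $W^{K-1}$. By Lemma 1 it is positive on some tangent. Thus $U$ is not optimal in $\mathcal M^{\mathcal B}_S$.

Next, order the rows as in Proposition 2, and let $\xi$ satisfy the premise of Condition 3. Suppose that the numbers $\langle\xi,a_e\rangle$ vanish in all rows before $r$. In case (A), one of the numbers of row $r$ is zero. In case (B), their sum is zero. Since they have a common sign, they all vanish, and Condition 3 follows by induction.

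Finally, if Condition 2 fails, then $\dim V_Q<|Q|$ for some $Q$. The row sums indexed by $Q$ are then linearly dependent on $V$. So there is a nonzero $\mu\in\mathbb R^R$ with $\sum_r\mu_r\sum_lv_{rl}=0$ for all $v\in V$. Sending $F$ to zero and each $a_{rl}$ to $\mu_r$ therefore defines a linear functional on $W$. Any $\xi$ representing it violates Condition 3. □

In Example 1, the function $\xi=(-1)^z$ violates Condition 3. For suitable labels that network has non-optimal stationary points in its usual parameters, although Theorem 2 makes its training problem concave.

## 7 The Need for Symmetry

Theorem 2 assumes either symmetry or sufficiently many classes. If both assumptions are dropped, the two models can coincide without Condition 2. Unless P = NP, no polynomial-time test recognizes when they coincide.

**Theorem 4** *Fix $K\ge2$, and consider the untied graph with arcs $X_0\to X_1$, $Z\to X_1$ and $X_0\to X_2$.*

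*(a) Given the ranges of the predictors and a design $S$, it is NP-hard to decide whether $\mathcal M^{\mathcal B}_S=\mathcal M^L_S$.*

*(b) There is a design for which this equality holds and Condition 2 fails.*

**Proof:** Take a list of hyperedges of a common size $s\ge2$, indexed by the values $z$ of $Z$, with repetitions allowed. Let $v(z,l)$ be the $l$th vertex of edge $z$. Let $X_1$ range over $\{1,\dots,s\}$ and $X_2$ over the vertices. Let $S$ consist of the vectors $(x_1,x_2,z)=(l,v(z,l),z)$.

Each point of $S$ has its own cell of $X_1$. Hence $W=\mathbb R^S$, and $\mathcal M^L_S$ contains every positive conditional distribution $P(k\mid z,l)$.

The joint table of $X_0$ and $X_2$ is an arbitrary positive array, up to scale. Write its entries as $1/q_v(k)$. By (1), the network represents $P$ exactly when the table of $X_1$ has entries $b_{zl}P(k\mid z,l)q_{v(z,l)}(k)$ for some $b_{zl}>0$. Thus $P\in\mathcal M^{\mathcal B}_S$ if and only if there are positive $q$ and $b$ with

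$$\sum_lb_{zl}\,P(k\mid z,l)\,q_{v(z,l)}(k)=1\qquad\text{for all }k,z.\tag{6}$$

Call a $K$-colouring of the vertices *complete* if every edge contains all $K$ colours. Given a complete colouring, first let $q_v$ be the unit vector of the colour of $v$. For each $z$, the $K$ equations (6) then involve disjoint nonempty sets of unknowns $b_{zl}$. They have rank $K$ and a strictly positive solution. Both properties persist when a sufficiently small positive number is added to every $q_v(k)$. So a complete colouring implies $\mathcal M^{\mathcal B}_S=\mathcal M^L_S$.

For the converse, suppose that each edge is listed $K$ times and that the models are equal. Let $y_i\in\mathbb R^K$ have $i$th coordinate $K$ and all other coordinates 1. On the $i$th copy of each edge, prescribe $P(k\mid z,l)\propto1/y_i(k)$. By (6), $y_i$ is a positive combination of the vectors $q_v$ of that edge. Since $y_i(i)>\sum_{k\ne i}y_i(k)$, some vertex $v$ of the edge satisfies $q_v(i)>\sum_{k\ne i}q_v(k)$. A vertex satisfies this inequality for at most one $i$. Give it that colour, and colour the remaining vertices arbitrarily. The result is a complete colouring.

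Deciding whether a 3-uniform hypergraph has a complete 2-colouring is NP-complete (Lovász, 1973). Add the same $K-2$ new vertices to every edge. A complete 2-colouring extends to a complete $K$-colouring. Conversely, in a complete $K$-colouring at least two colours are absent from the new vertices. Both occur in every original edge, which yields a complete 2-colouring. This proves (a).

For (b), list one edge of size $K$ exactly $K+1$ times. It has a complete colouring, so the models are equal. Here $\dim W=K^2+K$, while the constant function and the non-reference cells number only $1+(K-1)+(K+1)(K-1)=K^2+K-1$. □

Whenever the models are equal, choosing network parameters for each $\Theta^L$ gives a concave parameterization. Part (b) therefore shows that symmetry cannot be omitted from Theorem 2(iii), and that the bound on $K$ in Theorem 2(iv) cannot be replaced by a constant.

## 8 Conclusion and Future Work

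The concavity theorem of Wettig *et al.* holds exactly when reference values can be chosen without loss of rank. This condition can be tested in polynomial time before any label is seen, and it reduces supervised training of the network to logistic regression. A stronger sign condition determines when stationarity in the standard parameters already implies optimality.

The networks constructed in Theorem 1 put most of their mass on the reference values, so they may describe the predictors poorly. It would be useful to select, among the optimal classifiers, one with a high joint likelihood. Parameters shared between classes and queries with several class variables are not covered by our results.
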